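# Horizon-Free Off-Policy Risk Assessment in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy risk assessment estimates the CDF of a target policy's return from episodes logged by another policy. Guarantees for importance sampling and doubly robust CDF estimators can deteriorate exponentially with the horizon $H$. We show that in a stationary MDP with $S$ states, the horizon need not enter at all. Assume only that the target's expected state-action counts are at most $C$ times those of a stationary behavior policy. For every $H\ge 2S$, the minimax sup-norm error from $n$ episodes is of order
$$\min\Big\{1,\ \sqrt{C/n}+CS^{3/2}/n\Big\},$$
up to logarithms of $S$ and $n$ in the last term. No mixing, minimum visitation probability or smoothness of rewards is needed. For $\log^4 S\le H\le S/2$ the last term is instead $CSH/n$, so the problem becomes easier as the horizon passes the number of states. Our leading term has the optimal Dvoretzky–Kiefer–Wolfowitz constant, and a variant of the estimator attains the Cramér–Rao bound with a horizon-free remainder. The rates are also optimal for the mean, variance and CVaR. To our knowledge they are new even for the mean.

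## 1 Introduction

Before a policy is deployed, one would like to know how its return is distributed, using only episodes logged by the policy currently in use. *Off-policy risk assessment* (OPRA) does this by estimating the CDF of the return (Huang et al., 2021; Chandak et al., 2021). One sup-norm bound then controls the mean, the variance, the conditional value at risk (CVaR) and every other Lipschitz risk functional.

Huang et al. (2022) developed OPRA for stationary MDPs with horizon $H$. Their bounds involve products of $H$ importance weights. They closed by asking whether the methods that avoid these products for the mean, together with their minimax and Cramér–Rao guarantees, extend to CDFs and risks.

Those methods measure distribution shift through ratios of expected visit counts. If the ratios are at most $C$, asymptotic theory suggests an error of order $\sqrt{C/n}$. How many episodes are needed before this is true? Even for the mean, the answers we know of grow with the horizon, require mixing, or assume that the realized counts are large.

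The obstacle is that $C$ constrains only expectations. A state visited once per episode on average may be visited $H$ times in one episode out of $H$. It is then missing from a typical dataset with $n\ll H$. We show that if the behavior policy is stationary, the target policy seldom meets such states, and we determine the resulting sample complexity. Our contributions are:

1. A horizon-free coverage theorem, proved with effective resistances and a comparison of hitting probabilities at nearby times (§4).
2. A CDF estimator with error $\sqrt{C/n}+\widetilde O(CS^{3/2}/n)$ for all $H\ge2S$, for any number of actions (§5.1–5.2).
3. Matching minimax lower bounds, which show that the exponent $3/2$ is exact and that sample complexity is not monotone in $H$ (§5.3).
4. Finite-sample attainment of the Cramér–Rao bound, with a horizon-free remainder (§5.4).
5. Matching upper and lower bounds for a broad class of risk functionals (§6).

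## 2 Related Work

For the mean, Liu et al. (2018) and Xie et al. (2019) replaced trajectory weights by marginal ones, and Yin and Wang (2020) and Kallus and Uehara (2022) established efficiency. In stationary MDPs with episodic data, Duan and Wang (2020) obtain the optimal leading term once $n$ exceeds a multiple of $H^2$. Ren et al. (2021) reduce the horizon dependence to polylogarithmic, but assume a lower bound on every realized state-action count. Other analyses assume independent transitions or mixing (Uehara et al., 2020). We derive the needed counts from expected counts alone.

For return distributions, Rowland et al. (2024) and Zhang et al. (2025) work with a generative model. Wu et al. (2023) and Kuang et al. (2026) treat off-policy data with function approximation. These works do not address horizon-free estimation from logged episodes.

Completely horizon-free bounds are known in online learning (Y. Li et al., 2021; Zhou et al., 2026). They also compare nearby horizons, at a relative distance of order $1/S$ in Zhou et al. We need distance about $1/\sqrt S$, the precision of the best continuous-time $S$-state clock (Aldous and Shepp, 1987). Norris et al. (2014) bounded point probabilities of hitting times at this scale for reversible chains. We borrow their idea of conditioning on the loop erasure and combine it with the Poisson description of erased loops (Lawler and Limic, 2010).

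Our estimator is assembled from known ideas. Stitching logged transitions appears in Fonteneau et al. (2010) and Sussex et al. (2018). Queues and per-state rejection sampling are due to Mandel et al. (2016). Setting sample counts on held-out data follows G. Li et al. (2024), and comparing a U-statistic with an i.i.d. average follows Hoeffding (1963). Our lower bound uses moment matching as in Wu and Yang (2019) and Ma et al. (2022).

## 3 Preliminaries

### 3.1 Problem Setting

The MDP has $S$ states, $A$ actions, an initial law $\mu$, and a kernel $P(\cdot\mid s,a)$ for the real-valued reward and the next state. Both $\mu$ and $P$ are unknown, and $P$ does not depend on time. An episode is $\tau=(s_1,a_1,r_1,\dots,s_H,a_H,r_H,s_{H+1})$. Its return is $Z=\sum_{h\le H}\gamma^{h-1}r_h$, with $\gamma\in(0,1]$.

We observe $n$ independent episodes of a stationary behavior policy $\beta$. For a stationary target policy $\pi$, we want to estimate $F(t)=\mathbb P_\pi(Z\le t)$. This is the setting of Huang et al. (2022) with finitely many states and actions. Throughout, $c$ denotes a positive universal constant that may change between occurrences.

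### 3.2 Concentrability

Let $d^\pi(s)=\sum_{h\le H}\mathbb P_\pi(s_h=s)$ and $d^\pi(s,a)=d^\pi(s)\pi(a\mid s)$, and define $d^\beta$ likewise. We assume the following throughout.

**Assumption 3.1.** $d^\pi(s,a)\le C\,d^\beta(s,a)$ for all $s,a$.

The counts are summed over time, so the two policies may reach a state at very different times. Our rates involve
$$\Gamma=\begin{cases}SH,&H<2S,\\ S^{3/2},&H\ge 2S.\end{cases}$$
In particular, $\Gamma\le 2S^2$ for every horizon.

### 3.3 Risk Functionals

A functional $\rho$ of CDFs supported on $[0,D]$ is *$L_\rho$-Lipschitz* if $|\rho(F)-\rho(F')|\le L_\rho\|F-F'\|_\infty$. The mean, variance and CVaR are examples (Huang et al., 2021). We need bounded returns only in §6.

## 4 Coverage Along a Trajectory

Let $B$ be the state transition matrix under $\beta$, and let $g(s)=\sum_{u=0}^{H-1}B^u(s,s)$. Visits to $s$ arrive in clusters of expected size at most $g(s)$. Their total over $n$ episodes therefore concentrates once $nd^\beta(s)\gg g(s)$. Call $s$ **$\epsilon$-rare** if $d^\beta(s)<\epsilon g(s)$.

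**Theorem 4.1.** For every $\epsilon\in(0,1]$,
$$\mathbb P_\pi(s_h\text{ is $\epsilon$-rare for some }h\le H)\le c\,C\,\Gamma\,\epsilon\log^{5/2}(e/\epsilon).$$

The proof treats the flow of the behavior chain as an electrical network. Rare states are far from the ground in effective resistance. By Foster's theorem, a target trajectory has expected resistance length $O(CS)$, however many steps it takes.

This argument needs episodes to end at a memoryless time. Passing to a fixed horizon costs the extra factor $\sqrt S$, through the following lemma.

**Lemma 4.2.** Let $T$ be the first time $h\ge1$ at which a time-homogeneous Markov chain on $S$ states is at a given state. If $\ell\ge1$, $t>S$ and $0<w\le (t-S)/(320\sqrt{S\ell})$, then
$$\mathbb P(T\le t+w)\le c\,\ell\,\mathbb P(T\le t)+4e^{-\ell}.$$

**Stationarity of $\beta$ is needed.** Take two states $u,z$, with start $u$ and actions *go* and *wait*. Both actions lead from $u$ to $z$, and *go* at $u$ pays an unknown $y\in\{0,1\}$. At $z$, *wait* stays and *go* returns to $u$. The target goes at $u$ and waits at $z$. Suppose the logger goes throughout an episode with probability $1/H$, and otherwise waits throughout. For $H\ge2$, Assumption 3.1 holds with $C=2$, yet $y$ is observed with probability at most $n/H$.

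## 5 Stitched CDF Estimation

### 5.1 Stitched Estimator

We sort logged steps into queues with labels $x\in\mathcal X$. Queue $0$ holds the initial states. The other queues hold records $(a,r,s')$ and can be formed in two ways.

- **State queues** ($|\mathcal X|=S+1$). Let $\alpha_s=\min_{a:\pi(a|s)>0}\beta(a|s)/\pi(a|s)$. A logged step $(s,a,r,s')$ joins queue $s$ with probability $\alpha_s\pi(a|s)/\beta(a|s)$, and is otherwise discarded.
- **State-action queues** ($|\mathcal X|=SA+1$). Every logged step joins queue $(s,a)$. This version does not require knowledge of $\beta$.

A *stitched run* simulates one episode of $\pi$. It draws the initial state and each transition from the appropriate queue, uniformly **without replacement**. With state-action queues, it draws its own actions from $\pi$. If a required queue is empty, the run aborts with return $0$.

> **Algorithm 1: Stitched CDF estimator**, with parameter $\eta\in(0,1/20]$
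>
> 1. Set aside $n_1=\lceil\eta n\rceil$ pilot episodes, and let $n_2=n-n_1$.
> 2. Let $N'_x$ be the number of pilot records with label $x$. Set $M_x=\lfloor(1-2\eta)N'_x\,n_2/n_1\rfloor$.
> 3. Form queues from the other $n_2$ episodes. Keep the first $M_x$ records of queue $x$, or all of them if there are fewer.
> 4. Output the CDF $\widehat F$ of the return of a stitched run, conditional on these queues.

The output is always a valid CDF, and the algorithm does not use $C$. It can be computed to accuracy $\varepsilon$, with probability $1-\delta$, from $O(\varepsilon^{-2}\log(2/\delta))$ stitched runs, restoring the queues between runs.

### 5.2 Finite Sample Error Bound

For $\delta\in(0,1/2]$, define
$$\iota=\log\frac{|\mathcal X|n}{\delta},\qquad \Delta=\frac{C(\Gamma+|\mathcal X|)\,\iota^{7/2}}{\eta^3 n}.$$

**Theorem 5.1.** With either kind of queue, with probability at least $1-\delta$,
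$$\|\widehat F-F\|_\infty\le(1+5\eta)\sqrt{\frac{C\log(11/\delta)}{2n}}+c\Delta .$$

With state queues and fixed $\eta$, the remainder is $\widetilde O(C\Gamma/n)$ and does not depend on $A$.

For comparison, $m$ on-policy episodes give error $\sqrt{\log(2/\delta)/(2m)}$ by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990). Up to the remainder, $n$ logged episodes are thus worth nearly $n/C$ on-policy episodes.

### 5.3 Minimax Lower Bound

**Theorem 5.2.** Let $S$ exceed a universal constant, $C\ge2$ and $n\ge1$. Suppose $\log^4S\le H\le S/2$ or $H\ge2S$. For every estimator, even one that knows $\beta$, there is an instance with $S$ states and two actions that satisfies Assumption 3.1 and on which, with probability at least $1/4$,
$$\|\widehat F-F\|_\infty\ge c\min\Big\{1,\ \sqrt{\frac Cn}+\frac{C\Gamma}{n\log^5S}\Big\}.$$

For $\varepsilon$ below a universal constant, the number of episodes needed for error $\varepsilon$ with probability $4/5$ is therefore as follows. The hidden logarithms involve only $S$, $C$ and $1/\varepsilon$.

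| Horizon | Minimax number of episodes |
|---|---|
| $\log^4S\le H\le S/2$ | $\widetilde\Theta(C/\varepsilon^2+CSH/\varepsilon)$ |
| $H\ge2S$ | $\widetilde\Theta(C/\varepsilon^2+CS^{3/2}/\varepsilon)$ |

At constant $C$ and $\varepsilon$, about $S^2$ episodes are needed when $H=S/2$, but only about $S^{3/2}$ when $H=2S$. The reason is that a hard instance sends the target into poorly explored states just before the deadline, when the slower behavior policy has no time to explore them. With $H\le S/2$, the MDP can count the steps exactly. With $H\ge2S$, it can time the deadline only to a relative precision of about $1/\sqrt S$.

The leading constant in Theorem 5.1 is also optimal, in the limit $n\to\infty$ followed by $\eta,\delta\to0$ (Appendix C.1).

### 5.4 Cramér–Rao Bound

Use state-action labels, and write $P_0=\mu$ and $P_{(s,a)}=P(\cdot\mid s,a)$. Perturb each $P_x$ to $(1+\lambda u_x)P_x$, where $u_x$ is bounded and has mean zero. Under either policy, the score of an episode at $\lambda=0$ is
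$$\Psi_u=u_0(s_1)+\sum_{h\le H}u_{(s_h,a_h)}(r_h,s_{h+1}).$$
The Cramér–Rao bound for estimating $\mathbb E_\pi f(\tau)$ is therefore $\sigma(f)^2/n$, where
$$\sigma(f)=\sup\{\mathbb E_\pi[f\Psi_u]:\ \mathbb E_\beta\Psi_u^2\le1\}.$$
The terms of $\Psi_u$ are martingale differences, so $\mathbb E_\pi\Psi_u^2\le C\,\mathbb E_\beta\Psi_u^2$. Hence $\sigma$ is a seminorm satisfying
$$\sigma(f)^2\le C\operatorname{Var}_\pi f.\tag{1}$$

**Theorem 5.3.** Use state-action queues, and take $\delta=1/2$ in $\Delta$. For every $t$,
$$\sqrt{\mathbb E\big(\widehat F(t)-F(t)\big)^2}\le(1+5\eta)\frac{\sigma(\mathbf 1\{Z\le t\})}{\sqrt n}+c\Delta .$$

Huang et al. (2022) attain a Cramér–Rao bound in a class of acyclic MDPs when given the true model. Theorem 5.3 holds in every finite stationary MDP and requires no model.

## 6 Risk Estimation

Suppose that returns under $\pi$ lie in $[0,D]$. Clip the stitched returns to this interval, which cannot increase the sup-norm error. Theorem 5.1 then gives the following.

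**Corollary 6.1.** With probability at least $1-\delta$, every Lipschitz risk functional $\rho$ satisfies
$$|\rho(\widehat F)-\rho(F)|\le L_\rho\Big[(1+5\eta)\sqrt{\tfrac{C\log(11/\delta)}{2n}}+c\Delta\Big].$$

Estimating a single risk is generally no easier.

**Theorem 6.2.** Let $\gamma=1$, and let $\rho$ be Lipschitz and not constant on the laws supported on $\{0,D\}$. Then Theorem 5.2 holds for $|\widehat\rho-\rho(F)|$ and every estimator $\widehat\rho$, with $c$ depending only on $\rho$ and $D$.

This covers the mean, the variance, CVaR and all Lipschitz distortion risks.

## 7 Discussion

Under stationary logging, bounded ratios of expected counts suffice for horizon-free estimation of the whole return distribution. For long horizons, the additional cost over $n/C$ on-policy episodes is an error of order $CS^{3/2}/n$, up to logarithms.

Several questions remain. We have not optimized the logarithms, and we give no matching lower bound for $H<\log^4S$ or in the window $S/2<H<2S$. It would also be useful to know whether Theorem 4.1 has an analogue in low-rank MDPs, with the rank in place of $S$.

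## A Proofs for Coverage (Section 4)

### A.1 Hitting Probabilities at Nearby Times (Proof of Lemma 4.2)

**A Poisson representation.** Let $B$ be the transition matrix, $\mu$ the initial law and $x$ the state to be hit. Write $B_V$ for the restriction of $B$ to a set $V$.

Fix a self-avoiding path $(v_1,\dots,v_j)$ with $v_j=x$. Let $V_i$ be the complement of $\{x,v_1,\dots,v_{i-1}\}$. A path stopped at $x$ has chronological loop erasure $(v_1,\dots,v_j)$ exactly when it consists, for $i=1,\dots,j-1$ in turn, of a closed walk at $v_i$ inside $V_i$ followed by the step $v_i\to v_{i+1}$. This decomposition is unique. So for $0<z<1$,
$$\mathbb E[z^T;\text{ erasure}=(v_1,\dots,v_j)]=z^j\mu(v_1)\prod_{i<j}B(v_i,v_{i+1})\prod_{i<j}(I-zB_{V_i})^{-1}(v_i,v_i).$$
By Cramer's rule, the last product telescopes to
$$\frac{\det(I-zB_{V_j})}{\det(I-zB_{V_1})}=\exp\sum_{u\ge1}\frac{a_uz^u}{u},\qquad a_u=\operatorname{tr}B_{V_1}^u-\operatorname{tr}B_{V_j}^u\in[0,S].$$
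Put $\lambda_u=a_u/u$. If the erasure has positive probability, letting $z\uparrow1$ shows that $\sum_u\lambda_u<\infty$. Conditionally on the erasure, $T-j$ then has the law of
$$Y=\sum_u u\,\xi_u,\qquad \xi_u\sim\text{Poisson}(\lambda_u)\text{ independent}.$$
We regard $\xi_u$ as the number of jumps of size $u$.

Let $t'=t-j\ge t-S$. By averaging over erasures, it suffices to prove
$$\mathbb P(Y\le t'+w)\le c\ell\,\mathbb P(Y\le t')+4e^{-\ell}.$$
Give a jump of size $u$ the weight $\omega_u=\min(u/w,1)$, and set $v=\sum_u\lambda_u\omega_u^2$.

**Case 1: $v\le12800\ell$.** Write $Y=Y_1+Y_2$, where $Y_1$ collects the jumps smaller than $w$. Since $a_u\le S$,
$$(\mathbb EY_1)^2=\Big(\sum_{u<w}a_u\Big)^2\le2S\sum_{u<w}ua_u\le2Sw^2v\le t'^2/4 .$$
So $\mathbb P(Y_1\le t')\ge1/2$, and by independence $\mathbb P(Y_2=0)\le2\,\mathbb P(Y\le t')$.

The Poisson identity $\mathbb E[\xi_u;\,Y\le y]=\lambda_u\mathbb P(Y+u\le y)$ gives
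$$\mathbb P(Y\le t'+w,\ Y_2>0)\le\sum_{u\ge w}\lambda_u\mathbb P(Y+u\le t'+w)\le v\,\mathbb P(Y\le t').$$
Adding the two bounds gives the claim with factor $2+v$.

**Case 2: $v>12800\ell$.** Keep each jump of size $u$ independently with probability $e^{-8\omega_u/v}$. Let $Y'$ be the sum of the kept jumps and $W$ the total weight of the removed ones. These variables are independent, and $Y\ge Y'+wW$.

Since $1-e^{-y}\ge y/2$ on $[0,1]$, we have $\mathbb EW\ge4$. Also $\operatorname{Var}W\le\mathbb EW$. Chebyshev's inequality gives $\mathbb P(W<1)\le4/9$, and so
$$\mathbb P(Y\le t'+w)\le\mathbb P(Y'\le t')+\tfrac49\,\mathbb P(Y'\le t'+w).\tag{2}$$

Let $X=\sum_u\omega_u(\lambda_u-\xi_u)$. The law of the kept counts has density at most $e^{8X/v}$ with respect to the law of $(\xi_u)$. Moreover $\mathbb Ee^{\theta X}\le e^{\theta^2v/2}$ for $\theta\ge0$.

If $X\le v/80$, the density is at most $e^{0.1}$. Otherwise it is at most $e^{0.1}e^{(X-v/80)/80}$, whose expectation is at most $e^{0.1}e^{-v/12800}$. Hence, for every $y$,
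$$\mathbb P(Y'\le y)\le e^{0.1}\big(\mathbb P(Y\le y)+e^{-\ell}\big).$$
Insert this into (2) and rearrange, using $\frac49e^{0.1}<\frac12$. The result is $\mathbb P(Y\le t'+w)\le3\,\mathbb P(Y\le t')+4e^{-\ell}$. ∎

### A.2 Coverage Bound (Proof of Theorem 4.1)

Since $g\le H$, the probability in question is at most $\sum_{s\text{ rare}}d^\pi(s)\le CSH\epsilon$. Set
$$\ell=\lceil\log(e/\epsilon)\rceil,\qquad k=\Big\lfloor \frac{H}{2560\sqrt S\,\ell^{3/2}}\Big\rfloor .$$
The bound $CSH\epsilon$ suffices if $H<2S$ or $k<2$, so assume neither holds.

Continue the behavior chain beyond time $H$. Put $\theta=1-1/k\ge1/2$ and
$$G=(I-\theta B)^{-1},\qquad \tilde d=\sum_{h\ge1}\theta^{(h-H)_+}\mu B^{h-1}\ \ge d^\beta .$$
Discard the states with $\tilde d=0$. The behavior chain never visits them, and the target does not visit them by time $H$.

**Step 1: a rare state has a small ratio $\tilde d(s)/G(s,s)$.** Let $s$ be rare, let $T$ be its hitting time under $\beta$, and put $g_k=\sum_{u<k}B^u(s,s)$. The expected number of visits to $s$ in any $k$ consecutive steps is at most $g_k$. Together with $\theta^{k-1}\ge1/e$ and the strong Markov property, this gives
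$$g(s)\le\frac{2H}{k}g_k,\qquad g_k\le e\,G(s,s),\qquad d^\beta(s)\ge\mathbb P(T\le H-k)\,g_k .$$
Rarity therefore implies
$$\mathbb P(T\le H-k)\le\frac{2\epsilon H}{k},\qquad d^\beta(s)\le\frac{2e\epsilon H}{k}G(s,s).$$
The strong Markov property at the first visit after time $H$ gives
$$\tilde d(s)-d^\beta(s)\le G(s,s)\,\mathbb E\,\theta^{(T-H)_+}\le G(s,s)\big[\mathbb P(T\le H+\ell k)+e^{-\ell}\big].$$
Lemma 4.2 applies with $t=H-k$ and $w=(\ell+1)k$, because $t-S\ge H/4$. Since $e^{-\ell}\le\epsilon$, we obtain
$$\frac{\tilde d(s)}{G(s,s)}\le\epsilon':=c\,\epsilon\sqrt S\,\ell^{5/2}.\tag{3}$$

**Step 2: a rare state has large resistance.** We use three standard facts about a finite connected network with conductances $\kappa_e$ (see Lyons and Peres, 2016).

- Effective resistance $R$ is a metric.
- $1/R(y,z)$ is the minimum of the energy $\sum_e\kappa_e(\nabla_eu)^2$ over functions with $u(y)=0$ and $u(z)=1$.
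- $\sum_e\kappa_eR(e)$ equals the number of vertices minus one (Foster's theorem).

Let $\Phi(s,s')=\theta\tilde d(s)B(s,s')$ and $\nu=\tilde d(I-\theta B)$. The definition of $\tilde d$ gives $\nu\ge\mu$. Add a ground vertex $\partial$, and set
$$\kappa_{\{s,s'\}}=\frac{\Phi(s,s')+\Phi(s',s)}2\quad(s\ne s'),\qquad \kappa_{\{\partial,s\}}=\frac{\nu(s)+(1-\theta)\tilde d(s)}2 .$$
Expanding the squares shows that, whenever $u(\partial)=0$,
$$\sum_e\kappa_e(\nabla_eu)^2=\sum_{s}\tilde d(s)\,u(s)\,[(I-\theta B)u](s).$$
The function $u=G(\cdot,s)/G(s,s)$ has $u(s)=1$ and energy $\tilde d(s)/G(s,s)$. By (3), every rare state satisfies $R(\partial,s)\ge1/\epsilon'$.

**Step 3: the target's path is short.** By the triangle inequality,
$$\max_{h\le H}R(\partial,s_h)\le R(\partial,s_1)+\sum_{h<H}R(s_h,s_{h+1}).$$
By Assumption 3.1, the expected number of target steps from $s$ to $s'$ is at most $Cd^\beta(s)B(s,s')\le2C\Phi(s,s')$. Also $\mu(s)\le2\kappa_{\{\partial,s\}}$, and $C\ge1$. So the right side has expectation at most $4C\sum_e\kappa_eR(e)\le4CS$.

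Markov's inequality now bounds the probability of meeting a rare state by $4CS\epsilon'$. ∎

## B Proofs for Stitched CDF Estimation (Section 5)

### B.1 Supply and Demand

Set
$$\epsilon=\frac{c_1\iota}{\eta^3n},\qquad\zeta=e^{-4\iota},\qquad m=\Big\lfloor\frac{(1-6\eta)n}{C}\Big\rfloor,$$
where $c_1$ is a sufficiently large universal constant. Theorems 5.1 and 5.3 are trivial unless $c_1\Delta\le1$, so assume this. Then $C\epsilon\le1$, $n_2\ge(1-2\eta)n$, $m\ge(1-7\eta)n/C$ and $mC\epsilon\ge1$. We also use $(1-7\eta)^{-1/2}\le1+5\eta$.

Given the past, a behavior visit to $s$ produces a record with label $x$ with a fixed probability $\alpha_x$. This is $\alpha_s$ for state queues and $\beta(a|s)$ for state-action queues. The record then has a fixed law $P_x$, which is the law that a target episode needs at that label.

Put $q_x=\alpha_xd^\beta(s)$ and $q_0=1$. Let $K_x(\tau)$ be the number of records with label $x$ that a trajectory $\tau$ uses. Assumption 3.1 gives
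$$\mathbb E_\pi K_x\le Cq_x.$$
For state queues, this follows by applying the assumption to the action that attains $\alpha_s$.

Call $x$ *good* if $x=0$, or if its state is not $\epsilon$-rare and $q_x\ge\epsilon$. Let $N_x$ be the number of non-pilot records with label $x$.

**Lemma B.1.** With probability at least $1-\zeta$, all good labels satisfy
$$\lfloor(1-5\eta)nq_x\rfloor\le M_x\le N_x .$$

*Proof.* Let $x\neq0$ be good, and let $N$ count its records in one episode. Given the history through any such record, the expected number of records from that one onward is at most
$$b=1+\alpha_xg(s)\le2q_x/\epsilon.$$
Ordering the times in the expansion of $N^j$ gives $\mathbb EN^j\le j!\,q_xb^{j-1}$.

Bernstein's inequality states that if independent variables satisfy $\sum_i\mathbb E|X_i|^j\le j!\,vb^{j-2}/2$ for all $j\ge2$, then their sum deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2v+2by)}$ (Boucheron et al., 2013). Apply it to $n'\ge\eta n$ episodes, with $v=2n'q_xb$. The total count lies in $(1\pm\eta)n'q_x$ except with probability $2e^{-\eta^3n\epsilon/12}$. For $x=0$ the count is exactly $n'$.

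Take a union bound over labels and $n'\in\{n_1,n_2\}$. The claim follows from $(1-2\eta)(1+\eta)\le1-\eta$ and $(1-2\eta)^2(1-\eta)\ge1-5\eta$. ∎

We may generate the non-pilot data from independent infinite *stacks*, where stack $x$ has i.i.d. entries with law $P_x$. Whenever a step produces a record with label $x$, it reads the next entry of that stack. Queue $x$ is then an initial segment of stack $x$.

From now on, condition on a pilot for which the lower bounds on $M_x$ in Lemma B.1 hold. This does not affect the stacks. We never condition on the event $M_x\le N_x$, and use it only in pathwise inequalities.

Set $b_x=q_x/\epsilon$ for good labels and $b_x=0$ otherwise. Define
$$\mathcal T_j=\{\tau:\ K_x(\tau)\le2^{-j}b_x\text{ for all }x\}.$$
A trajectory outside $\mathcal T_0$ either visits a rare state or has $K_x>q_x/\epsilon$ for some $x$. Theorem 4.1 and Markov's inequality give
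$$p:=\mathbb P_\pi(\mathcal T_0^c)\le c\Delta,\qquad \mathbb P_\pi(\mathcal T_j\setminus\mathcal T_{j+1})\le2^{j+1}C|\mathcal X|\epsilon.\tag{4}$$

Let $j^*=\lfloor\log_2(1/(C\epsilon))\rfloor$. For $0\le j\le j^*$, put $M_x^j=\lfloor2^{-j}M_x\rfloor$ and $m_j=\lfloor2^{-j}m\rfloor\ge2^{-j-1}m$.

Let $f$ be a $[0,1]$-valued function of trajectories that vanishes outside $\mathcal T_j$. Write $U_jf$ for its mean over a stitched run on the first $M_x^j$ entries of the good stacks, with aborted runs counting as zero.

**Lemma B.2.** For each $j\le j^*$, there are i.i.d. target episodes $\tau_1,\dots,\tau_{m_j}$, a $\sigma$-field $\mathcal G$, and an event $E$ with $\mathbb P(E^c)\le\zeta$, such that every such $f$ satisfies
$$\Big|U_jf-\mathbb E\Big[\frac1{m_j}\sum_if(\tau_i)\,\Big|\,\mathcal G\Big]\Big|\le\mathbb P(E^c\mid\mathcal G).$$

*Proof.* Starting again from the tops of the stacks, generate target episodes one after another by reading successive entries. As soon as a read would take an episode above one of its caps $2^{-j}b_x$, complete that episode with fresh randomness instead.

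Each decision to read depends only on the past. So the $\tau_i$ are i.i.d. target episodes, and the unread parts of the stacks are fresh stacks independent of them. The entries read by episode $i$ are a fixed function of $\tau_i$.

Let $E$ be the event that at most $M_x^j$ entries are read from each good stack. The numbers read by individual episodes are i.i.d. in $[0,2^{-j}b_x]$, and their total has mean at most $2^{-j}mCq_x$. By the multiplicative Chernoff bound, the total exceeds
$$(1+\eta)2^{-j}mCq_x\le2^{-j}(1-5\eta)nq_x$$
with probability at most $e^{-\eta^2mC\epsilon/3}$. The total is an integer, so a union bound gives $\mathbb P(E^c)\le\zeta$.

Let $\mathcal G$ be generated by the multisets of the first $M_x^j$ entries of the good stacks. Given $\mathcal G$, these entries are in uniformly random order. Since $\lfloor2^{-j}b_x\rfloor\le M_x^j$, we have $U_jf=\mathbb E[f(\tau_1)\mid\mathcal G]$.

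Now permute the episodes while keeping the unread parts fixed. This preserves their joint law and the event $E$. On $E$, it also preserves the multisets. Hence $\mathbb E[\mathbf 1_Ef(\tau_i)\mid\mathcal G]$ does not depend on $i$, and averaging over $i$ proves the claim. ∎

### B.2 Error Upper Bound (Proof of Theorem 5.1)

Put $f_t=\mathbf 1\{Z\le t\}\mathbf 1_{\mathcal T_0}$. On the event of Lemma B.1, the algorithm's good queues are exactly the first $M_x$ entries of the stacks. Trajectories in $\mathcal T_0$ use no other queues. Thus
$$U_0f_t\le\widehat F(t)\le1-U_0(\mathbf 1_{\mathcal T_0}-f_t).\tag{5}$$

Apply Lemma B.2 with $j=0$. Let $F_m$ be the empirical CDF of the returns of $\tau_1,\dots,\tau_m$, and let $V$ count the $\tau_i$ outside $\mathcal T_0$. Taking the supremum over rational $t$ in (5) gives
$$\|\widehat F-F\|_\infty\le\mathbb E\big[\|F_m-F\|_\infty\mid\mathcal G\big]+\frac{\mathbb E[V\mid\mathcal G]}m+\mathbb P(E^c\mid\mathcal G).$$

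For the first term, let $X=2m\|F_m-F\|_\infty^2$. The DKW inequality states that $\mathbb P(X>y)\le2e^{-y}$. With $y=\log(11/\delta)$, Markov's and Jensen's inequalities give
$$\mathbb P\big(\mathbb E[X\mid\mathcal G]\ge y\big)\le\mathbb E(X-y+1)_+\le2e^{1-y}\le\delta/2 .$$
Outside this event, the first term is at most $\sqrt{y/(2m)}\le(1+5\eta)\sqrt{Cy/(2n)}$.

For the second term, $V$ is binomial, so $\mathbb Ee^V\le e^{2mp}$. The same two inequalities give $\mathbb E[V\mid\mathcal G]\le2mp+\log(4/\delta)$ except with probability $\delta/4$.

The third term exceeds $1/n$ with probability at most $n\zeta$.

By (4), the last two terms together are then at most $c\Delta$. The total failure probability is at most $3\delta/4+(n+1)\zeta\le\delta$. ∎

### B.3 Cramér–Rao Bound (Proof of Theorem 5.3)

Let $f$ vanish outside $\mathcal T_j$. Then $U_0f$ and $U_jf$ are multi-sample U-statistics with the same kernel, of degree $\lfloor2^{-j}b_x\rfloor$ in stack $x$. Their sample sizes are $M_x$ and $M_x^j$ respectively.

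The Hoeffding decomposition (Lee, 1990) splits such a statistic into its mean and orthogonal terms indexed by nonzero multi-indices $\mathbf k=(k_x)$. At sample sizes $M_x$, term $\mathbf k$ has variance $v_{\mathbf k}/\prod_x\binom{M_x}{k_x}$, where $v_{\mathbf k}$ depends only on the kernel and the laws $P_x$. Write
$$U_0f=\mathbb E_\pi f+\Lambda f+Qf,$$
where $\Lambda f$ collects the terms with $|\mathbf k|=1$. Both $\Lambda$ and $Q$ are linear in $f$.

**The linear part.** $\Lambda f$ is the sum, over good $x$, of the average of a centered function $\psi_x$ over $M_x$ stack entries. Differentiating $\mathbb E_\pi f$ along the perturbation of §5.4 gives
$$\sum_x\langle\psi_x,u_x\rangle_{P_x}=\mathbb E_\pi[f\Psi_u].$$
Since $\mathbb E_\beta\Psi_u^2=\sum_xq_x\|u_x\|_{P_x}^2$, it follows that $\sigma(f)^2=\sum_x\|\psi_x\|_{P_x}^2/q_x$. Good labels satisfy $M_x\ge(1-6\eta)nq_x$, so
$$\|\Lambda f\|_2\le(1+5\eta)\,\sigma(f)/\sqrt n .$$
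For $f=f_t$, (1) gives $\sigma(f_t)\le\sigma(\mathbf 1\{Z\le t\})+\sqrt{Cp}$. The extra term is harmless, because $\sqrt{Cp/n}\le p+C/n\le c\Delta$.

**The remainder.** Since $\binom{M_x}{k}\ge2^{jk}\binom{M_x^j}{k}$, each term with $|\mathbf k|\ge2$ has variance at least $4^j$ times smaller in $U_0f$ than in $U_jf$. By Lemma B.2,
$$\|Qf\|_2\le2^{-j}\sqrt{\operatorname{Var}U_jf}\le2^{-j}\Big(\sqrt{\mathbb E_\pi f^2/m_j}+\sqrt\zeta\Big).$$
Split $f_t$ into its restrictions to $\mathcal T_j\setminus\mathcal T_{j+1}$ for $j<j^*$, and to $\mathcal T_{j^*}$. Piece $j$ has second moment at most $2^{j+1}C|\mathcal X|\epsilon$. For $j<j^*$ this is (4), and for $j=j^*$ the bound exceeds one. Using $1/m\le C\epsilon$ and $j^*\le c\iota$, we obtain
$$\|Qf_t\|_2\le2(j^*+1)\sqrt{C|\mathcal X|\epsilon/m}+2\sqrt\zeta\le c\Delta .$$

**Conclusion.** On the event of Lemma B.1, (5) gives $|\widehat F(t)-U_0f_t|\le1-U_0\mathbf 1_{\mathcal T_0}$. By Lemma B.2, the right side has $L^2$ norm at most $p+\sqrt{p/m}+\sqrt\zeta\le c\Delta$. Also $|\mathbb E_\pi f_t-F(t)|\le p$. Failure of Lemma B.1 contributes at most $\sqrt\zeta$ to the $L^2$ error. Adding these bounds proves the theorem. ∎

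## C Proofs of the Lower Bounds (Sections 5.3 and 6)

We prove the two terms of Theorem 5.2 separately. The actions are *go* and *wait*. Unspecified rewards are zero, and unused states are unreachable.

### C.1 Leading Term (Proof of Theorem 5.2, First Part)

Both actions lead from the initial state to an absorbing sink, where the policies agree. At the initial state, *go* pays a Bernoulli$(1/2\pm\varepsilon)$ reward. The target goes, and the behavior policy goes with probability $1/C$.

Take $\varepsilon=\frac18\min(1,\sqrt{C/n})$. The two data laws have Kullback–Leibler divergence at most $16n\varepsilon^2/C\le1/4$. By Pinsker's inequality, any estimate of $F(0)$ errs by at least $\varepsilon$ with probability at least $1/4$ under one of them.

For the leading constant, take $\varepsilon=z\sqrt{C/(4n)}$ instead. By the central limit theorem, the average error of the likelihood ratio test tends to the standard normal tail probability at $z$. This equals $\delta$ for $z\sim\sqrt{2\log(1/\delta)}$ as $\delta\to0$, which gives $\varepsilon\sim\sqrt{C\log(1/\delta)/(2n)}$.

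### C.2 Second Term (Proof of Theorem 5.2, Second Part)

Set
$$L=\lceil3\log_2S\rceil,\qquad J=\Big\lfloor \frac S{4(L+2)}\Big\rfloor,\qquad\bar n=\max(n,J),\qquad a=\frac1{4L^2}.$$
The MDP consists of an entry state, an absorbing sink, a clock with at most $S/2$ states, $J$ gates, and $J$ cycles with positions $0,\dots,L$.

**The clock.** An episode that moves from the entry state into the clock arrives, at a random time $T$, at position $0$ of a uniformly chosen cycle. We construct the clock and an integer $k$ so that
$$\mathbb P(T\le H-L)\ge\tfrac12,\qquad\mathbb P(T\le H-k)\le S^{-3},\qquad \frac{c\,\Gamma}{S\log S}\le\frac Hk\le S.\tag{6}$$

If $H\le S/2$, use a deterministic path with $T=H-L$, and let $k=L+1$.

If $H\ge2S$, let $u=\lceil8H\sqrt{\log S/S}\rceil$ and $k=3u$. Use $\lfloor S/2\rfloor$ states in series, with i.i.d. geometric holding times $X_i\ge1$ chosen so that $\mathbb ET=H-2u$. Then $\sum_i\mathbb EX_i^2\le6H^2/S$. Chebyshev's inequality and $u\ge L$ give the first condition in (6). The lower tail bound for sums of independent nonnegative variables gives the second:
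$$\mathbb P(T\le\mathbb ET-u)\le\exp\Big(-\frac{u^2}{2\sum_i\mathbb EX_i^2}\Big)\le S^{-3}.$$

**The instances.** The unknown parameters are $\lambda_j\in[a,1]$ and $y_j\in\{0,1\}$, for $j\le J$. An episode starts at the entry state with probability $p\le1/2$, at each gate with probability $1/(2\bar n)$, and otherwise at the sink. Both policies play *go* in the clock and the sink. The remaining states behave as follows.

| State | *go* leads to | *wait* leads to | $\pi$ | $\beta(\textit{go})$ |
|---|---|---|---|---|
| entry | clock | sink | go | $1/C$ |
| gate $j$ | a uniform position of cycle $j$ with probability $\lambda_j$, else sink | sink | wait | $1/2$ |
| cycle position $i$ | position $i+1 \bmod (L+1)$ | same position | go if $i<L$, else wait | $1/(2k)$ |

Playing *go* at position $L-1$ of cycle $j$ pays $y_j$. The target does so at most once. Therefore
$$1-F(0)=p\varrho\,\bar y,\qquad\text{where }\ \bar y=\frac1J\sum_jy_j,\quad\varrho=\mathbb P(T\le H-L+1)\ge\tfrac12 .$$

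**Concentrability.** The count ratio is at most $C$ at the entry and in the clock. It is at most $2$ at the gates and the sink.

The uniform law on a cycle is stationary under $\beta$. So episodes from gate $j$ give each position of cycle $j$ an expected count of at least
$$\nu=\frac{a(H-1)}{4\bar n(L+1)}.$$
Under $\pi$, each *go* pair on a cycle has expected count at most $p/J$. By (6), the *wait* pair at position $L$ has expected count at most $(k+HS^{-3})p/J\le2kp/J$. Assumption 3.1 therefore holds with
$$p=\min\Big\{\frac12,\frac{CJ\nu}{4k}\Big\}\ge c\min\Big\{1,\frac{C\Gamma}{n\log^5S}\Big\}.$$
When $n<J$, the last inequality uses $\Gamma/S\ge\log^4S$.

**Two priors.** A polynomial $q$ of degree at most $L$ satisfies $\max_{[0,1]}|q'|\le2L^2\max_{[0,1]}|q|$, by Markov's polynomial inequality. By the choice of $a$, this implies $|q(0)|\le2\max_{[a,1]}|q|$.

The Hahn–Banach and Riesz theorems then give a signed measure $\chi$ on $[a,1]$, with total variation $\|\chi\|\le2$, such that
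$$\int q\,d\chi=q(0)\quad\text{whenever }\deg q\le L.\tag{7}$$
Under both priors, draw the $\lambda_j$ independently from $|\chi|/\|\chi\|$. Under $\Pi_+$, set $y_j=1$ exactly when $\lambda_j$ lies in the positive set of a Hahn decomposition of $\chi$. Under $\Pi_-$, do the opposite.

Since $\int d\chi=1$, we have $\mathbb E_+y_j\ge3/4$ and $\mathbb E_-y_j\le1/4$. By Hoeffding's inequality, $\bar y\ge5/8$ under $\Pi_+$ and $\bar y\le3/8$ under $\Pi_-$, each except with probability $e^{-J/32}$.

**The data cannot distinguish the priors.** The expected number of logged episodes that enter the clock is $np/C\le JH/k\le S^2$. Each of them takes a rewarded step with probability at most
$$S^{-3}+\binom kL(2k)^{-L}\le2S^{-3}.$$
A given gate starts more than $L$ episodes with probability at most $2^{-L}\le S^{-3}$.

Let $\Omega$ be the event that no clock episode takes a rewarded step and no gate starts more than $L$ episodes. Then $\mathbb P(\Omega)\ge1-3/S$.

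The event $\Omega$ is determined by the initial states and by the state-action sequences of the episodes that do not start at a gate. The law of these data does not depend on the unknown parameters. Condition on them, and suppose that $\Omega$ holds.

The observations from different gates are then independent. The likelihood of any outcome at gate $j$ is a constant times $\lambda_j^i(1-\lambda_j)^{i'}$, with $i+i'\le L$, possibly multiplied by an indicator that $y_j$ takes a specified value.

- Without the indicator, the two priors give the same integral, because $\lambda_j$ has the same law under both.
- The indicator occurs only if some episode entered the cycle, so $i\ge1$. The two integrals then differ by a multiple of $\int\lambda^i(1-\lambda)^{i'}d\chi$, which is zero by (7).

Hence the two laws of the data are within total variation distance $3/S$.

Comparing $\widehat F(0)$ with $1-p\varrho/2$ defines a test between the priors. Under one of them, the estimation error is therefore at least $p\varrho/8\ge p/16$ with probability at least
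$$\tfrac12(1-3/S)-e^{-J/32}\ge\tfrac14 .$$
The same then holds for some instance in its support. Taking the larger of this bound and that of Appendix C.1 proves Theorem 5.2. ∎

### C.3 Risk Lower Bound (Proof of Theorem 6.2)

Let $\phi(x)$ be the risk of $D$ times a Bernoulli$(x)$ variable. The function $\phi$ is Lipschitz and nonconstant, so $\phi'(x_0)\neq0$ at some $x_0\in(0,1)$.

Multiply the rewards in Appendices C.1 and C.2 by $D$. In both constructions, the target's return is $D$ times a Bernoulli$(x)$ variable. We showed there that $x\ge x_1+\varepsilon$ cannot be reliably distinguished from $x\le x_1-\varepsilon$, for a known $x_1$ and an $\varepsilon$ of the claimed order.

Add one state, at which the policies agree and episodes start with probability $1-w$. It pays $D$ with probability $(x_0-wx_1)/(1-w)$ and leads to the sink. For small $w$ this is a valid probability. Assumption 3.1 is preserved, and the new data can be simulated from the old.

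The target's success probability becomes $x_0+w(x-x_1)$. Fix $w$ small enough, depending only on $\phi$. The risks under the two hypotheses then lie on opposite sides of $\phi(x_0)$, each at distance at least $|\phi'(x_0)|\,w\varepsilon/2$. Comparing $\widehat\rho$ with $\phi(x_0)$ and repeating the testing argument proves the theorem. ∎
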